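\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ei}{E_{\preceq,i}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On the widths of BDDs and ZDDs representing\\
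laminar matroids, transversal matroids, and gammoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emoto, Iwamasa, and Minato bounded each level of a binary decision diagram (BDD) or a zero-suppressed binary decision diagram (ZDD) for a partition or nested matroid in terms of the connectivity function, and showed that no such bound exists for laminar or transversal matroids.
This paper determines the growth rates for the latter two classes.
For fixed $k\ge2$ and matroids with at most $n$ elements, the largest number of nodes on a level of connectivity at most $k$ is $\Theta(n^{k-1})$ for laminar matroids and $\Theta(n^{\fl{k^2/4}})$ for transversal matroids.
For gammoids, we give upper and lower bounds with exponent $k^2/2+O(k)$.
In all three upper bounds, $n$ can be replaced by any $q\ge2$ such that neither $U_{2,q+2}$ nor its dual is a minor.
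We also characterize the strongly pigeonhole minor-closed classes of laminar matroids.
Finally, in a suitable order, the width for a laminar matroid is bounded by a function of its pathwidth, and the size for a gammoid of bounded pathwidth is polynomial.
\end{abstract}
\begin{quote}
{\bf Keywords:} Decision diagram, Transversal matroid, Laminar matroid, Gammoid, Pathwidth
\end{quote}

\section{Introduction}\label{sec:intro}

A \emph{matroid} $M=(E,\cI)$ consists of a finite ground set $E$ and a nonempty family $\cI$ of \emph{independent sets}.
The family is closed under taking subsets, and of two independent sets of different sizes, the smaller can be enlarged by an element of the larger.
Maximal independent sets are \emph{bases}.
We write $r_M$ for the rank function, $M^*$ for the dual, and $U_{r,n}$ for the uniform matroid of rank $r$ on $n$ elements.
This paper concerns the following three classes.

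\begin{example}[Laminar matroid]
Take a family of subsets of $E$ in which any two members are disjoint or nested, and give each member a nonnegative integer capacity.
The sets that exceed no capacity are the independent sets of a \emph{laminar matroid}.
If the members are pairwise disjoint, we get a \emph{partition matroid}.
If they form a chain, we get a \emph{nested matroid}.
\end{example}

\begin{example}[Transversal matroid]
Let $E$ be one side of a bipartite graph.
The subsets of $E$ that can be matched into the other side are the independent sets of a \emph{transversal matroid}.
Its dual is called \emph{cotransversal}.
\end{example}

\begin{example}[Gammoid]
A \emph{gammoid} is a minor of a transversal matroid.
These are exactly the matroids defined by vertex-disjoint paths in digraphs, and they are closed under duality~\cite{IP}.
Every laminar matroid is a gammoid (see~\cite{FO}).
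\end{example}

Emoto, Iwamasa, and Minato~\cite{EIM} proposed storing a matroid as a \emph{binary decision diagram} (\emph{BDD})~\cite{Bryant} or a \emph{zero-suppressed binary decision diagram} (\emph{ZDD})~\cite{Minato} of its independent sets or of its bases.
Following them, we call any of these four diagrams a \emph{BDD/ZDD for $M$}.
All our width and size bounds hold for each of the four.
A diagram depends on a total order $e_1\prec\dots\prec e_n$ on $E$.
Its \emph{$i$th width} is the number of nodes with label $e_{i+1}$, and its \emph{width} and \emph{size} are the maximum and the sum of these numbers.
Put $\ei=\{e_1,\dots,e_i\}$, and let
\[
\lambda_M(S)=r_M(S)+r_M(E\setminus S)-r(M)
\]
be the \emph{connectivity function}.

By \cite[Theorem~1.4]{EIM}, the $i$th width is at most $2^{\lambda_M(\ei)}$ for partition and nested matroids.
For laminar and transversal matroids, it is not bounded by any function of $\lambda_M(\ei)$ \cite[Theorems~4.9 and~4.10]{EIM}.
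These results leave open whether a level of small connectivity can be exponentially large for the two classes, as it can for matroids representable over $\mathbb{Q}$ (Remark~\ref{rem:spike}).

\subsection*{Our contribution}

Our first theorem gives width bounds for all gammoids and all orders.

\begin{theorem}\label{thm:upper}
For every $k\ge1$ there is a constant $c_k$ with the following property.
Let $q\ge2$ be an integer, let $M$ be a matroid with neither a $U_{2,q+2}$-minor nor a $U_{q,q+2}$-minor, and let $\preceq$ and $i$ satisfy $\lambda_M(\ei)\le k$.
Then the $i$th width of a BDD/ZDD for $M$ is at most
\begin{itemize}
\item $c_k\,q^{k-1}$ if $M$ is laminar (proved by Theorem~\ref{thm:laminar});
\item $c_k\,q^{\fl{k^2/4}}$ if $M$ is transversal or cotransversal (proved by Theorem~\ref{thm:transversal});
\item $c_k\,q^{2\fl{k^2/4}+k}$ if $M$ is a gammoid (proved by Theorem~\ref{thm:gammoid}).
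\end{itemize}
\end{theorem}

The hypothesis on minors always holds for $q=n\ge2$.
Thus a level of bounded connectivity has polynomially many nodes for every gammoid.
For fixed $q$, the bounds depend on the connectivity alone.
We do not optimize $c_k$; our proofs give $c_k=2^{2^{O(k^2)}}$.

The first two exponents are optimal, and the third has the optimal leading term.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$.
Over matroids with at most $n$ elements, total orders $\preceq$, and levels $i$ with $\lambda_M(\ei)\le k$, the largest $i$th width of a BDD/ZDD is
\begin{itemize}
\item $\Theta(n^{k-1})$ for laminar matroids;
\item $\Theta(n^{\fl{k^2/4}})$ for transversal matroids, and also for cotransversal matroids;
\item $\Omega(n^{2\fl{(k-2)^2/4}})$ for gammoids, provided that $k\ge4$.
\end{itemize}
The lower bounds are proved by Theorem~\ref{thm:constructions}.
\end{theorem}

For $k\ge8$, gammoids therefore need a strictly larger exponent than transversal matroids.
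We do not determine the exact exponent for gammoids.
Table~\ref{tab:summary} compares the bounds.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|lll}
Class & In \cite{EIM} & Upper bound here & Lower bound here\\\hline
Laminar & unbounded & $O(n^{k-1})$ & $\Omega(n^{k-1})$\\
Transversal & unbounded & $O(n^{\fl{k^2/4}})$ & $\Omega(n^{\fl{k^2/4}})$\\
Gammoid & not treated & $O(n^{2\fl{k^2/4}+k})$ & $\Omega(n^{2\fl{(k-2)^2/4}})$
\end{tabular}
\caption{The largest $i$th width when $\lambda_M(\ei)\le k$, for fixed $k\ge2$}
\label{tab:summary}
\end{table}

Within the laminar matroids, we can say exactly which minor-closed classes admit a bound depending on the connectivity alone.
For $s,\ell\ge2$, let $P_{s,\ell}$ be the truncation to rank $s$ of the direct sum of $\ell$ circuits of size $s$.

\begin{theorem}\label{thm:dichotomy}
For a minor-closed class $\cM$ of laminar matroids, the following are equivalent:
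\begin{itemize}
\item The $i$th width of a BDD/ZDD for $M\in\cM$ is bounded by a function of $\lambda_M(\ei)$.
\item The class $\cM$ is strongly pigeonhole (see Section~\ref{sec:related}).
\item For every $s\ge2$ there is $\ell\ge2$ with $P_{s,\ell}\notin\cM$.
\end{itemize}
\end{theorem}

Nested matroids exclude every $P_{s,2}$~\cite{OPR}, and partition matroids exclude every $P_{s,3}$.
So the qualitative content of \cite[Theorem~1.4]{EIM} is a special case.
For those two classes, the bound $2^{\lambda_M(\ei)}$ of \cite{EIM} is smaller than ours.

Lastly, we allow the order to be chosen.
The \emph{pathwidth} $\pw(M)$ is the minimum of $\max_i\lambda_M(\ei)$ over all total orders.
Partition and nested matroids admit width at most $\pw(M)+1$ \cite[Theorem~1.5]{EIM}.

\begin{theorem}\label{thm:pw}
Let $p\ge1$, and let $M$ have $n\ge2$ elements and pathwidth at most $p$.
For some total order, the width of a BDD/ZDD for $M$ is at most
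\begin{itemize}
\item $(2p+4)^{4p+4}$ if $M$ is laminar (proved by Theorem~\ref{thm:pwlaminar});
\item $c_p\,n^{\fl{p^2/4}}$ if $M$ is transversal, and $c_p\,n^{2\fl{p^2/4}+p}$ if $M$ is a gammoid (by Theorem~\ref{thm:upper}).
\end{itemize}
For fixed $p\ge4$ and infinitely many $n$, there is an $n$-element transversal matroid of pathwidth at most $p$ whose BDDs/ZDDs have size $\Omega((n/\log n)^{\fl{(p-2)^2/4}})$ in every order (proved by Theorem~\ref{thm:pwlower}).
\end{theorem}

\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$.
A set is \emph{split} by $S$ if it has an element in $S$ and an element outside $S$.

\subsection{Matroids}

We follow Oxley~\cite{Oxley} for standard facts.
The \emph{truncation of $N$ to rank $\rho$} has rank function $\min\{r_N,\rho\}$.
We write $\Tr N$ for the truncation to rank $\max\{r(N)-1,0\}$.
We use the following three results.

\begin{proposition}[Edmonds~\cite{Ed70}]\label{prop:intersection}
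For matroids $N_1,N_2$ on a set $\Pi$, the largest size of a common independent set is $\min_{Z\subseteq\Pi}(r_{N_1}(Z)+r_{N_2}(\Pi\setminus Z))$.
\end{proposition}

\begin{proposition}[Chen and Li {\cite[Theorem~1.1]{CL}}]\label{prop:CL}
For integers $q,\rho\ge1$, a simple gammoid of rank $\rho$ with no $U_{2,q+2}$-minor has at most $q(\rho-1)+1$ elements.
\end{proposition}

Proposition~\ref{prop:CL} is used once, in Lemma~\ref{lem:directions}, and is not needed there when $q=n$.

\begin{proposition}[Fife and Oxley {\cite[Theorem~2.7 and Lemma~3.1]{FO}}]\label{prop:FO}
Minors of laminar matroids are laminar.
In a loopless laminar matroid, the closures of any two circuits are disjoint or nested.
\end{proposition}

For a loopless laminar matroid $M$, let $\cL(M)$ be the family of closures of circuits.
Its members are flats of positive rank, so a chain of members of rank at most $k$ has at most $k$ terms.
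Suppose that $|E|\ge2$.
The maximal members of $\cL(M)\setminus\{E\}$ and the singletons they leave uncovered partition $E$ into at least two \emph{parts}.
Every nonspanning circuit lies in a part.
Hence $M$ is the truncation to rank $r(M)$ of the direct sum of its restrictions to the parts, and it equals this sum if $E\notin\cL(M)$ (compare \cite[Theorem~1.5]{FO}).

\subsection{BDDs and ZDDs}

Both diagrams arise from the binary decision tree of a set family by merging identical subtrees and suppressing nodes.
A BDD suppresses nodes whose two children agree.
A ZDD suppresses nodes whose 1-child is the terminal $\bot$ representing the empty family.
As in \cite[Section~4]{EIM}, we count nodes by counting minors.

Throughout, $(S,T)$ is a partition of $E$, and $\mu_M(S)$ is the number of distinct minors of $M$ with ground set $T$.
These minors are the matroids $(M/X)|T$ for independent $X\subseteq S$.
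For $X\subseteq S$, put
\[
\cB_X=\{Y\subseteq T: X\cup Y\text{ is a basis of }M\},
\]
and call $X$ \emph{feasible} if $\cB_X\ne\emptyset$.
Every minor is obtained by contracting an independent set and deleting a coindependent set.
So $\mu_M(S)$ is the number of distinct families $\cB_X$ with $X$ feasible.

The number $\mu$ is invariant under duality and multiplicative over direct sums.
It equals $1$ exactly when $\lambda_M(S)=0$.
If $N$ is a minor of $M$, then $\mu_N(S\cap E(N))\le\mu_M(S)$, because deletions and contractions commute.

\begin{lemma}\label{lem:width}
Let $S=\ei$ with $i<n$.
The $i$th width of a BDD/ZDD for $M$ is at most $\mu_M(S)$, and at least the number of minors on $T$ in which $e_{i+1}$ is neither a loop nor a coloop.
The size is at least $\mu_M(S)-1$.
\end{lemma}

\begin{proof}
After the first $i$ decisions, the nonempty residual families are exactly the families of bases (respectively, independent sets) of the minors on $T$.
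Distinct residual families lead to distinct nodes other than $\bot$, at most one of which is a terminal.
Every node labeled $e_{i+1}$ arises in this way.
If $e_{i+1}$ is neither a loop nor a coloop of the minor, then neither suppression rule applies, and the node has label $e_{i+1}$.
\end{proof}

\section{Structure of gammoids along a separation}\label{sec:structure}

In this section, $M$ is a gammoid and $k=\lambda_M(S)$.
We represent $M$ by a bipartite graph in which the part belonging to $S$ meets the rest at certain vertices, called ports.
There may be many ports.
We show that they fall into few classes, and that each feasible set needs only $O(k^2)$ of them.

We call the two sides of a bipartite graph its \emph{rows} and \emph{columns}.
A \emph{presentation} of $M$ is a bipartite graph $H$ whose rows include $E$, such that $B\subseteq E$ is a basis if and only if $H-B$ has a perfect matching.
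Any bipartite graph, with any set $E$ of rows containing at least one such $B$, presents a gammoid.
Indeed, this gammoid is the restriction to $E$ of the dual of the transversal matroid on the rows.
It is cotransversal if $E$ consists of all rows.

A \emph{switch} on a column $z$ is a new row $e$ adjacent only to $z$.
A switch on a row $z$ is a new row $e$ joined to $z$ by a path of length two through a new column.
We make $e$ an element of the ground set.
In either case, one of the choices $e\in B$ and $e\notin B$ has the effect of removing $z$, and the other leaves $z$ available.

An \emph{$H$-matrix} is a real matrix $A$ whose nonzero entries lie on edges of $H$.
We write $A[R,C]$ for a submatrix, and $A-B$ for $A$ without the rows in $B$.
A nonsingular submatrix yields a perfect matching of the corresponding subgraph.
The converse holds if $A$ is \emph{generic}, meaning that its entries on the edges are algebraically independent over $\mathbb{Q}$~\cite{Ed67}.

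A \emph{block presentation} of $(M,S)$ is a presentation with partitions of the rows and columns such that $S\subseteq R_S$, $T\subseteq R_T$, and edges occur only in the starred blocks of
\[
\begin{array}{c|cccc}
 &C_0&C_S&C_T&C_1\\\hline
R_0&*&*&*&*\\
R_S&0&*&0&*\\
R_T&0&0&*&*\\
R_1&0&0&0&*
\end{array}
\]
Its \emph{type} is $(g,h)=(|R_0|-|C_0|,\,|C_1|-|R_1|)$.
A \emph{row port} is a vertex of $R_0$ with a neighbor in $C_S$.
A \emph{column port} is a vertex of $C_1$ with a neighbor in $R_S$.
A block presentation is \emph{minimal} if no block presentation of $(M,S)$ of the same type has fewer ports.

To \emph{dualize} a block presentation, interchange rows and columns, put a switch on each former row $e\in E$, and give the name $e$ to the switch.
Let $C_1,R_1,C_0,R_0$ play the roles of $R_0,C_0,R_1,C_1$, respectively.
The result is a block presentation of $(M^*,S)$ of type $(h,g)$ in which row ports and column ports are exchanged.
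This operation also leads from $M^*$ to $M$, so it preserves minimality.

The following construction is in the spirit of the Dulmage--Mendelsohn decomposition~\cite{DM}.

\begin{lemma}\label{lem:exists}
The pair $(M,S)$ has a block presentation with $g+h=k$.
If $M$ is cotransversal, it has one of type $(k,0)$.
\end{lemma}

\begin{proof}
Write $M=N/C$, where $N$ is transversal and $C$ is independent in $N$.
Define $N$ by a bipartite graph with columns $E\cup C$ and a set $R$ of exactly $r(N)$ rows, and let $\Gamma$ denote the neighborhood.
By the deficiency form of Hall's theorem, there are $Z_S\subseteq S\cup C$ and $Z_T\subseteq T\cup C$ with
\[
r_M(S)=|\Gamma(Z_S)|+|S|-|Z_S|,\qquad r_M(T)=|\Gamma(Z_T)|+|T|-|Z_T|.
\]
Let $C_0,C_S,C_T,C_1$ consist of the columns lying in both of $Z_S,Z_T$, only in the first, only in the second, and in neither.
Define $R_0,R_S,R_T,R_1$ in the same way from $\Gamma(Z_S),\Gamma(Z_T)$.
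The edges follow the required pattern, and
\[
|\Gamma(Z_S)|+|\Gamma(Z_T)|=|R|+|R_0|-|R_1|,\qquad
|Z_S|+|Z_T|=|E|+|C|+|C_0|-|C_1|.
\]
Since $r(M)=|R|-|C|$, these identities give $k=g+h$.
Put a switch on each column $e\in E$ and give the name $e$ to the switch.
The columns of $S$ lie in $C_S\cup C_1$, so their switches can be added to $R_S$.
The same holds for $T$.
This gives the block presentation.

If $M$ is transversal, take $C=\emptyset$, so that $C_0=\emptyset$.
Replace each $u\in R_0$ by two rows and a new column adjacent to just these two rows.
The first row goes to $R_S$ and inherits the neighbors of $u$ in $C_S$.
The second goes to $R_T$ and inherits the other neighbors.
The new column goes to $C_1$.
This does not affect which graphs $H-B$ have perfect matchings, and the type becomes $(0,k)$.
Dualizing proves the second statement.
\end{proof}

For a block presentation with generic matrix $A$, let $\cC$ be the cokernel of $A$, that is, the space of vectors indexed by the rows modulo the span of the columns.
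The images in $\cC$ of the unit vectors of $E$ represent $M$.
Let $\cC_S$ be the cokernel of $A[R_0\cup R_S,C_0\cup C_S]$, define $\cC_T$ likewise, and let $G$ be the cokernel of $A[R_0,C_0]$.
Extension by zeros induces maps $G\to\cC_S\to\cC$ and $G\to\cC_T\to\cC$.

\begin{lemma}\label{lem:cokernel}
Every block presentation satisfies $k\le g+h$.
If equality holds, then the maps $G\to\cC_S$ and $\cC_S\to\cC$ are injective.
\end{lemma}

\begin{proof}
The columns of $A$ are linearly independent, since $M$ has a basis.
Counting rows and columns gives $\dim\cC=r(M)$ and $\dim\cC_S+\dim\cC_T-\dim\cC=g+h$.
The image of $\cC_S$ in $\cC$ contains the vectors of $S$, so it has dimension at least $r_M(S)$, and similarly for $T$.
Thus $k\le g+h$, and equality forces $\cC_S\to\cC$ and $\cC_T\to\cC$ to be injective.

In that case, let $z\in\R^{R_0}$ vanish in $\cC_S$.
It then vanishes in $\cC$, and hence in $\cC_T$.
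So $z=Ax=Ax'$ with $x$ supported on $C_0\cup C_S$ and $x'$ on $C_0\cup C_T$.
It follows that $x=x'$ is supported on $C_0$, and $z$ vanishes in $G$.
\end{proof}

From now on, assume that $g+h=k$.
Let $A$ be any $H$-matrix such that $A-B$ is nonsingular for some $B\subseteq E$.
Then $A[R_0,C_0]$ has independent columns and $A[R_1,C_1]$ has independent rows.
Therefore the spaces
\[
G=\R^{R_0}/\im A[R_0,C_0],\qquad Q=\ker A[R_1,C_1],\qquad K=G\oplus Q
\]
have dimensions $g$, $h$, and $k$.
Let $\Pi$ be the set of row ports.
For $u\in\Pi$, let $\gamma_u\in G$ be the image of the unit vector of $u$, and put $\pi_u(x)=A[u,C_S]x$.
For $t\in\R^\Pi$, obtain $A_t$ from $A$ by multiplying each $A[u,C_S]$ by $t_u$.
Thus $A=A_\one$ for the all-one vector $\one$.
Define
\[
\varphi_t\colon\R^{C_S}\oplus Q\to K,\qquad
\varphi_t(x,y)=\Bigl(\sum_{u\in\Pi}t_u\pi_u(x)\gamma_u,\ y\Bigr).
\]
We have $\varphi_t=\varphi_0+\sum_ut_u\psi_u$, where $\psi_u(x,y)=(\pi_u(x)\gamma_u,0)$.

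For $X\subseteq S$, let
\[
L_X=\{(x,y)\in\R^{C_S}\oplus Q: A[R_S\setminus X,C_S]x+A[R_S\setminus X,C_1]y=0\},
\]
and put $d_X=|C_S|+h-|R_S\setminus X|$.
For $Y\subseteq T$, let $K_Y$ be the space of all $(z,y)\in K$ for which some $x'\in\R^{C_T}$ satisfies
\[
z+A[R_0,C_T]x'+A[R_0,C_1]y=0\ \text{ in }G,\qquad
A[R_T\setminus Y,C_T]x'+A[R_T\setminus Y,C_1]y=0.
\]
Neither $L_X$ nor $K_Y$ depends on $t$.

\begin{lemma}\label{lem:criterion}
Let $|X|+|Y|=r(M)$.
Then $A_t-(X\cup Y)$ is nonsingular if and only if
\begin{itemize}
\item[\rm(a)] $A[R_0\cup(R_T\setminus Y),C_0\cup C_T]$ has independent columns, and
\item[\rm(b)] $\varphi_t$ is injective on $L_X$ and $\varphi_t(L_X)\cap K_Y=0$.
\end{itemize}
In this case $\dim L_X=d_X$.
\end{lemma}

\begin{proof}
Project the kernel of the square matrix $A_t-(X\cup Y)$ onto the coordinates in $C_S\cup C_1$.
The image of this projection is $L_X\cap\varphi_t^{-1}(K_Y)$, and its kernel is the kernel of the matrix in (a).
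This proves the equivalence.
If the matrix is nonsingular, its rows in $(R_S\setminus X)\cup R_1$ are independent, which gives $\dim L_X=d_X$.
\end{proof}

For generic $A$, the \emph{direction} of a row port $u$ is the subspace $\R\gamma_u$.
The direction of a column port is its direction as a row port of the dual, using a generic matrix that extends the transpose of $A$.
The next proof starts by discarding vertices whose associated tensors are dependent.
This idea comes from the representative-sets method of Kratsch and Wahlstr\"om~\cite{KW}.

\begin{lemma}\label{lem:directions}
Let $k\ge1$ and $q\ge2$, and suppose that $M$ has no $U_{2,q+2}$-minor.
In a minimal block presentation with $g+h=k$, the row ports have at most $3k^2q$ directions.
\end{lemma}

\begin{proof}
Let $A$ be generic.
The space $L_S$ contains every $L_X$.
We first show that the maps $\psi_u|_{L_S}$ for $u\in\Pi$ are linearly independent.
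Otherwise there is $t$ with some $t_u=0$ such that $\varphi_t=\varphi_\one$ on $L_S$.
By Lemma~\ref{lem:criterion}, $A_t-B$ is nonsingular for every basis $B$.
We could then delete all edges between $u$ and $C_S$, contrary to minimality.
In particular, every $\gamma_u$ is nonzero.

Next we construct a minor of rank at most $k$.
Let $L=\ker A[R_S\setminus S,C_S]$, so that $L\oplus0$ has codimension at most $h$ in $L_S$.
If $A[R_S,C_S]x=0$, then $\sum_u\pi_u(x)\gamma_u$ vanishes in $\cC_S$, and so in $G$ by Lemma~\ref{lem:cokernel}.
The independence of the columns in $C_0\cup C_S$ then gives $x=0$.
Hence there is $S'\subseteq S$ such that $A[S',C_S]$ maps $L$ isomorphically onto $\R^{S'}$.
Let $(x_e)_{e\in S'}$ be the basis of $L$ mapped to the unit vectors, and put
\[
\xi^e_u=\pi_u(x_e),\qquad v_e=\sum_{u\in\Pi}\xi^e_u\gamma_u\in G.
\]
In $\cC_S$, the vector of $e$ equals $-v_e$ modulo the span of $S\setminus S'$.
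This span meets $G$ only in $0$.
Indeed, a relation between them comes from some $x$ for which $A[R_S,C_S]x$ is supported on $S\setminus S'$, and such an $x$ is zero by the choice of $S'$.
Thus $(v_e)_{e\in S'}$ represents $(M|S)/(S\setminus S')$, a gammoid of rank at most $k$.
By Proposition~\ref{prop:CL}, the nonzero vectors $v_e$ form at most $kq$ parallel classes.

In a basis of $G$ consisting of images of unit vectors, the coordinates of the $\gamma_u$ are rational functions of the entries outside $A[R_0,C_S]$.
So are the coordinates of the $x_e$.
By genericity, any relation $v_e=0$ or $v_e\wedge v_f=0$ therefore persists when $A$ is replaced by $A_t$, for all $t$.
Comparing coefficients in $t$, we find that $v_e=0$ implies $\xi^e=0$, and that $v_e\wedge v_f=0$ implies
\begin{equation}\label{eq:wedge}
(\xi^e_u\xi^f_{u'}-\xi^e_{u'}\xi^f_u)\,\gamma_u\wedge\gamma_{u'}=0\qquad(u,u'\in\Pi).
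\end{equation}

Let $\Pi'$ consist of the row ports whose direction is not of the form $\R v_e$.
Suppose that $\xi^e$ is nonzero somewhere on $\Pi'$.
Then $v_e\ne0$, and the support of $\xi^e$ contains two ports of different directions.
Every port differs in direction from one of these two.
So \eqref{eq:wedge} shows that $\xi^f$ is a multiple of $\xi^e$ whenever $v_f$ is parallel to $v_e$.
Consequently, the matrix $(\xi^e_u)_{u\in\Pi',\,e\in S'}$ has rank at most $kq$.

It follows that the functionals $(x,y)\mapsto\pi_u(x)$ on $L_S$, for $u\in\Pi'$, span a space of dimension at most $kq+h$.
The independence of the maps $\psi_u|_{L_S}$ gives $|\Pi'|\le g(kq+h)$.
The number of directions is thus at most $kq+g(kq+h)\le3k^2q$.
\end{proof}

The following lemma is what produces the quadratic exponents.

\begin{lemma}\label{lem:sparse}
Let $\varphi_t=\varphi_0+\sum_{u\in\Pi}t_u\psi_u$ be linear maps $L\to K$ between any finite-dimensional real spaces.
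Suppose that $\varphi_\one$ is injective with image $W$.
Let $\delta$ be the dimension of the span of the maps $L\to K/W$ induced by the $\psi_u$.
Then $\varphi_t(L)=W$ for some $t$ with at most $\delta+\dim L$ nonzero coordinates.
\end{lemma}

\begin{proof}
Among the vectors $t$ with $\varphi_t(L)=W$, choose one with minimal support $\Pi'$.
The set $\{t\in\R^{\Pi'}:\varphi_t(L)\subseteq W\}$ is a nonempty affine space of some dimension $c\ge|\Pi'|-\delta$.
Choose $c$ of the coordinates $t_u$ that parametrize it.
On this space, the determinant of $\varphi_t\colon L\to W$ with respect to fixed bases is a nonzero polynomial of degree at most $\dim L$ in the chosen coordinates.
By the minimality of $\Pi'$, it vanishes whenever one of them is zero.
It is therefore divisible by their product, and $c\le\dim L$.
\end{proof}

\begin{lemma}\label{lem:fewports}
For every feasible $X$, there is a set $\Pi_X$ of at most $2\fl{k^2/4}+k$ ports with the following property.
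For each $Y\in\cB_X$, the graph $H-(X\cup Y)$ has a perfect matching in which every port matched into $R_S\cup C_S$ belongs to $\Pi_X$.
\end{lemma}

\begin{proof}
Let $A$ be generic and $d=d_X$.
Apply Lemma~\ref{lem:sparse} on $L_X$, where $\delta\le d(k-d)$.
We get $t$ with $\varphi_t(L_X)=\varphi_\one(L_X)$ and at most $d(k-d)+d$ nonzero coordinates.
By Lemma~\ref{lem:criterion}, $A_t-(X\cup Y)$ is nonsingular for every $Y\in\cB_X$.

This step used only the nonsingularity of the matrices $A-(X\cup Y)$.
We can therefore repeat it in the dual presentation, for the set $S\setminus X$ and the transpose of $A_t$, with entries $1$ on the new switches.
There, $d$ is replaced by $|R_S|+g-(|C_S|+|X|)=k-d$.

The outcome is an $H$-matrix $A'$ such that $A'-(X\cup Y)$ is nonsingular for all $Y\in\cB_X$.
Moreover, $A'[R_0,C_S]$ has at most $d(k-d)+d$ nonzero rows, and $A'[R_S,C_1]$ has at most $d(k-d)+k-d$ nonzero columns.
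Let $\Pi_X$ consist of these rows and columns.
A nonzero term of each determinant gives the required matching.
\end{proof}

\section{Widths of BDDs and ZDDs}\label{sec:width}

By Lemma~\ref{lem:width}, it suffices to estimate $\mu_M(S)$.
Section~\ref{sec:upper} gives upper bounds for arbitrary $S$, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:good} treats well-chosen orders.

\subsection{Upper bounds on widths in arbitrary orders}\label{sec:upper}

\subsubsection{Related work}\label{sec:related}

Nodes were identified with minors by Sekine, Imai, and Tani~\cite{SIT} for spanning trees, and in \cite{EIM} for general matroids.

Funk, Mayhew, and Newman~\cite{FMN1} introduced \emph{strongly pigeonhole} classes.
In our notation, these are the classes in which $\mu_M(S)$ is bounded by a function of $\lambda_M(S)$.
In \cite{FMN2}, they proved that fundamental transversal matroids form such a class and that transversal matroids do not.
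Their positive result uses K\H{o}nig's theorem to cover the edges crossing the separation by $\lambda_M(S)$ vertices.
It is the closest precursor of Section~\ref{sec:structure}, but our bounded set $\Pi_X$ varies with $X$.

For a matroid over $\mathrm{GF}(q)$ with $\lambda_M(S)=k$, the number $\mu_M(S)$ is at most the number of subspaces of $\mathrm{GF}(q)^k$, which is $\Theta(q^{\fl{k^2/4}})$ (see \cite{Kral} and \cite[Section~4.1.1]{EIM}).
Theorem~\ref{thm:transversal} attains the same exponent without assuming representability over $\mathrm{GF}(q)$.

\subsubsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:dichotomy}}

\begin{theorem}\label{thm:gammoid}
Let $M$ be a gammoid with no $U_{2,q+2}$- or $U_{q,q+2}$-minor, where $q\ge2$.
Let $k=\lambda_M(S)\ge1$ and $a=2\fl{k^2/4}+k$.
Then $\mu_M(S)\le2^{2^a}(7k^2q)^a$.
\end{theorem}

\begin{proof}
Take a minimal block presentation $H$ with $g+h=k$ and a generic matrix $A$.
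By Lemma~\ref{lem:directions}, applied to $H$ and to its dual, the ports have at most $6k^2q$ directions.
Here row directions are regarded as distinct from column directions.

For feasible $X$, take $\Pi_X$ from Lemma~\ref{lem:fewports}.
Let $\cF_X$ consist of the sets $I\subseteq\Pi_X$ such that the subgraph induced by $(R_S\setminus X)\cup C_S\cup I$ has a perfect matching.
Then $Y\in\cB_X$ if and only if $H-(R_S\cup C_S\cup Y\cup I)$ has a perfect matching for some $I\in\cF_X$.

For given $Y$, the existence of this last matching depends only on the list of directions of the ports in $I$.
To see this, remove $R_S$, $C_S$, and $Y$ from $A$.
Append a unit column for each row port in $I$ and a unit row for each column port in $I$.
The matching exists exactly when the resulting matrix is square and nonsingular.
Replacing a row port by one of the same direction multiplies its unit column by a nonzero scalar and adds a combination of the columns in $C_0$.
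This does not affect nonsingularity.
The same argument applies to column ports, using the rows in $R_1$.

Now number the members of $\Pi_X$.
The family $\cB_X$ is determined by the list of their directions and by $\cF_X$, viewed as a family of sets of positions in this list.
There are at most $(6k^2q+1)^a$ lists and at most $2^{2^a}$ families.
\end{proof}

For transversal matroids only one kind of port is needed, which reduces the exponent to $\max_d\,(d(k-d)+d)$.
To remove the extra term $d$, we shrink $L_X$ before applying Lemma~\ref{lem:sparse}.
We use the connection between sums of rank-one maps and matroid intersection (see Lov\'asz~\cite{Lovasz}).

\begin{theorem}\label{thm:transversal}
Let $q\ge2$.
Let $M$ be a cotransversal matroid with no $U_{2,q+2}$-minor or a transversal matroid with no $U_{q,q+2}$-minor.
Let $k=\lambda_M(S)\ge1$ and $a=\fl{k^2/4}$.
Then $\mu_M(S)\le(k+1)\,2^{2^a}(4k^2q)^a$.
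\end{theorem}

\begin{proof}
By duality, assume that $M$ is cotransversal.
Take a minimal block presentation of type $(k,0)$ and a generic matrix $A$.
Then $Q=0$, $K=G$, and $\varphi_t(x)=\sum_ut_u\pi_u(x)\gamma_u$.

For feasible $X$, the number $d_X$ lies in $\{0,\dots,k\}$ and determines $|X|$.
Fix a value $d$, and let $\cY$ be the union of the families $\cB_X$ with $d_X=d$.
By Lemma~\ref{lem:criterion}, every $Y\in\cY$ satisfies (a) and has $\dim K_Y\le k-d$.
Fix a feasible $X$ with $d_X=d$.

Consider $Y\in\cY\setminus\cB_X$.
There is no $d$-element set $I\subseteq\Pi$ for which $(\pi_u|_{L_X})_{u\in I}$ is independent and $(\gamma_u)_{u\in I}$ is independent modulo $K_Y$.
Otherwise the indicator vector $t$ of $I$ would satisfy (b), and $X\cup Y$ would be a basis.
By Proposition~\ref{prop:intersection}, there is $Z\subseteq\Pi$ such that the spaces
\[
F_Y=K_Y+\spn\{\gamma_u:u\in Z\},\qquad
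D_Y=\{x\in L_X:\pi_u(x)=0\text{ for all }u\in\Pi\setminus Z\}
\]
satisfy $\dim(F_Y/K_Y)+(d-\dim D_Y)\le d-1$.
Hence
\begin{equation}\label{eq:witness}
\dim(F_Y/K_Y)<\dim D_Y\qquad\text{and}\qquad\psi_u(D_Y)\subseteq F_Y\ \text{ for all }u\in\Pi.
\end{equation}

Let $L\subseteq L_X$ be the sum of the spaces $D_Y$ over $Y\in\cY\setminus\cB_X$, and put $W=\varphi_\one(L)$.
The map $\varphi_\one$ is injective on $L_X$ and sends $D_Y$ into $F_Y\cap W$.
Therefore
\[
\dim\bigl((F_Y+W)/W\bigr)\le\dim F_Y-\dim D_Y\le\dim K_Y-1\le k-d-1.
\]
Choose a basis of $L$ from the union of the spaces $D_Y$.
For each basis vector, its images under all the $\psi_u$ lie, modulo $W$, in one subspace of dimension at most $k-d-1$.
So Lemma~\ref{lem:sparse} applies on $L$ with $\delta\le(k-d-1)\dim L$.
It gives $t$ with $\varphi_t(L)=W$ whose support $\Pi_X$ satisfies
\[
|\Pi_X|\le(k-d)\dim L\le d(k-d)\le a.
\]

Let $\cF_X$ consist of the sets $I\subseteq\Pi_X$ such that $(\pi_u|_L)_{u\in I}$ is a basis of the dual space of $L$.
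We claim that, for $Y\in\cY$,
\begin{equation}\label{eq:signature}
Y\in\cB_X\iff(\gamma_u)_{u\in I}\text{ is independent modulo }K_Y\text{ for some }I\in\cF_X.
\end{equation}
If $Y\in\cB_X$, then $W\cap K_Y=0$.
So $\varphi_t$ induces an injection $L\to K/K_Y$, and the Cauchy--Binet formula supplies $I$.
Conversely, given $I$, the map $\sum_{u\in I}\psi_u$ induces an injection $L\to K/K_Y$.
By \eqref{eq:witness}, this is impossible if $Y\notin\cB_X$.
The claim follows.

By \eqref{eq:signature}, $\cB_X$ is determined by $d$, the list of directions of the ports in $\Pi_X$, and $\cF_X$ viewed as a family of sets of positions.
By Lemma~\ref{lem:directions}, there are at most $(k+1)(3k^2q+1)^a\,2^{2^a}$ such triples.
\end{proof}

We turn to laminar matroids, where only the low-rank members of $\cL(M)$ can cause many minors.

\begin{lemma}\label{lem:laminar}
Let $M$ be a loopless laminar matroid, let $k,w\ge1$ be integers, and let $\lambda_M(S)\le k$.
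Suppose that every member of $\cL(M)$ of rank at most $k$ contains fewer than $w$ members split by $S$, counting itself.
Then $\mu_M(S)\le2^k(k+1)^{2k-1}w^{k-1}$.
\end{lemma}

\begin{proof}
Put $f(0)=1$ and $f(j)=2^j(k+1)^{2j-1}w^{j-1}$ for $j\ge1$.
Then
\[
2(k+1)f(j)\le f(j+1)\quad(j\ge0),\qquad (k+1)f(j)f(j')\le f(j+j')\quad(j,j'\ge1).
\]
For a matroid $N$ on a subset of $E$, we use the partition induced by $(S,T)$ and write $\lambda(N)$ and $\mu(N)$.
If $S$ spans $N$, let $\nu(N)$ count the matroids obtained from its minors on $T$ by zero or more truncations.
Otherwise let $\nu(N)=\mu(N)$.
In the first case $r_N(T)=\lambda(N)$.
Hence $\mu(N)\le\nu(N)\le(k+1)\mu(N)$ whenever $\lambda(N)\le k$.
Call $N$ \emph{good} if $\nu(N)\le f(\lambda(N))$.
Every $N$ with $\lambda(N)=0$ is good.
We check three further statements.

(i) \emph{If $F\in\cL(M)$ and both $S$ and $T$ span $N=M|F$, then $N$ is good.}
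Here $\rho=r(N)=\lambda(N)$ lies in $[k]$.
For independent $X\subseteq S\cap F$, the minor $(N/X)|(T\cap F)$ is determined by the numbers $|X\cap F'|$ for the split members $F'\subseteq F$.
These are determined by listing, for each element of $X$, the smallest split member containing it.
The sets with $|X|<\rho$ thus give at most $w^{\rho-1}$ minors, and those with $|X|=\rho$ give one.
So $\nu(N)\le2(k+1)w^{\rho-1}\le f(\rho)$.

(ii) \emph{If $N_1,N_2$ are good and $N=N_1\oplus N_2$ has $\lambda(N)\le k$, then $N$ is good.}
If both $\lambda(N_j)$ are positive, use $\nu(N)\le(k+1)\mu(N_1)\mu(N_2)$.
Otherwise, say $\lambda(N_2)=0$.
If $S$ does not span $N$, then $\nu(N)=\mu(N_1)$.
If it does, then the elements of $T$ in $N_2$ are loops, and $\nu(N)=\nu(N_1)$.

(iii) \emph{Suppose that $S$ and $T$ do not both span $N'=\Tr N$.
Then $\lambda(N)\le\lambda(N')$.
If also $N$ is good and $\lambda(N')\le k$, then $N'$ is good.}
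The minor $(N'/X)|T$ equals $\Tr((N/X)|T)$ if $X\cup T$ spans $N$, and equals $(N/X)|T$ otherwise.
If $S$ spans $N$, then $\lambda$ is unchanged, and $\nu(N')\le\nu(N)$ by the definition of $\nu$.
If $T$ spans $N$, then $\lambda$ is unchanged and every minor is truncated, so $\nu(N')=\mu(N')\le\mu(N)$.
If neither spans $N$, then $\lambda$ grows by one and $\nu(N')\le2(k+1)\mu(N)$.

Finally, we show by induction on $|F|$ that $M|F$ is good whenever $F$ is a singleton, a member of $\cL(M)$, or $E$.
Singletons have $\lambda=0$.
For other $F$, unless (i) applies, $M|F$ is obtained from its restrictions to its parts by direct sums followed by truncations of the kind in (iii).
The value of $\lambda$ never decreases in these steps, and it ends at $\lambda(M|F)\le k$.
So (ii) and (iii) apply throughout.
\end{proof}

\begin{lemma}\label{lem:Pminor}
Let $\ell\ge2$, and let $M$ be a loopless laminar matroid with no $P_{s,\ell}$-minor for $2\le s\le k$.
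Then every member of $\cL(M)$ of rank at most $k$ contains fewer than $k^22^k\ell$ members.
\end{lemma}

\begin{proof}
We first prove the following by induction on $\rho\ge s\ge2$.
If a laminar matroid $N$ of rank $\rho$ has $b\ge2^{\rho-s}\ell$ circuits of size $s$ with distinct closures, then it has a $P_{s,\ell}$-minor.

Restricting to the union of these circuits leaves rank at least $s$, so we may assume that they cover $E(N)$.
Their closures are distinct and have equal rank, so they are disjoint by Proposition~\ref{prop:FO}.
Hence each chosen circuit is a flat.

If $\rho=s$, the chosen circuits are hyperplanes.
The closure of any nonspanning circuit is comparable with one of them, so there are no other nonspanning circuits.
Thus $N\cong P_{s,b}$, which has a $P_{s,\ell}$-restriction.

If $\rho>s$, take a part of $N$ containing the fewest chosen circuits.
Contract one of its elements and delete its other elements.
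The result is the truncation to rank $\rho-1\ge s$ of the direct sum over the other parts.
It retains at least $b/2$ chosen circuits, and their closures are still distinct.
The induction hypothesis applies.

Now suppose that a member $F$ of rank at most $k$ contains at least $k^22^k\ell$ members.
Chains inside $F$ have at most $k$ terms, so $F$ contains at least $k2^k\ell$ minimal members.
At least $2^k\ell$ of them have the same rank $s-1$, and $2\le s\le r_M(F)\le k$.
Choose a spanning circuit in each and apply the statement above to $M|F$.
This gives a $P_{s,\ell}$-minor, a contradiction.
\end{proof}

\begin{theorem}\label{thm:laminar}
Let $k\ge1$ and $\ell\ge2$, and let $M$ be a laminar matroid with no $P_{s,\ell}$-minor for $2\le s\le k$.
If $\lambda_M(S)\le k$, then
\[
\mu_M(S)\le2^k(k+1)^{2k-1}(k^22^k\ell)^{k-1}.
\]
The hypothesis on minors holds with $\ell=q+2$ if $M$ has no $U_{2,q+2}$-minor.
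\end{theorem}

\begin{proof}
Deleting loops changes neither $\lambda$ nor $\mu$, so the bound follows from Lemmas~\ref{lem:laminar} and~\ref{lem:Pminor}.
For the last sentence, contract $s-2$ elements of one defining circuit of $P_{s,\ell}$, and keep one remaining element from each defining circuit.
The result is $U_{2,\ell}$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:width} and Theorems~\ref{thm:gammoid}, \ref{thm:transversal}, and~\ref{thm:laminar}, since the bounds increase with $k$ and $\mu=1$ when $\lambda=0$.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Assume the third condition.
Since $P_{s,\ell}$ is a restriction of $P_{s,\ell+1}$, for each $k$ a single $\ell$ works for all $s\le k$.
Theorem~\ref{thm:laminar} and Lemma~\ref{lem:width} then give the first two conditions.

Conversely, suppose that $P_{s,\ell}\in\cM$ for a fixed $s$ and all $\ell\ge3$.
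Let $T$ contain one element from each defining circuit, so that $\lambda(S)\le s$.
Contract the other $s-1$ elements of one circuit and delete the rest of $S$.
This gives a rank-one minor on $T$ whose only loop is the element from that circuit.
Hence $\mu(S)\ge\ell$.
If $S$ is listed first, the $|S|$th width is at least $\ell-1$ by Lemma~\ref{lem:width}.
So the first two conditions both fail.
\end{proof}

\subsection{Lower bounds on widths}\label{sec:lower}

We need a gadget of linear size that can imitate a column with any prescribed neighborhood.
A \emph{selector} on a set $V$ of rows has new rows $x_v,y_v$ and a new column adjacent to $v,x_v,y_v$ for each $v\in V$.
It has one more column, adjacent to all the $x_v$.
We use the following states.
\begin{itemize}
\item In \emph{state $I$}, where $\emptyset\ne I\subseteq V$, we remove $y_v$ for $v\in I$ and $x_v$ for $v\notin I$.
A matching that covers the remaining new vertices must match the last column to some $x_v$ with $v\in I$.
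The selector then takes the row $v$ and no other row of $V$.
Every $v\in I$ can be taken in this way.
\item In the \emph{idle state}, we remove all but one of the $x_v$.
The remaining new vertices are then matched among themselves.
\end{itemize}
A selector on a set of columns is defined by interchanging rows and columns.

\begin{theorem}\label{thm:constructions}
Fix $k\ge2$.
For all large $m$, there are matroids $M$ with $O(m)$ elements and sets $S$ with $\lambda_M(S)\le k$ such that
\begin{itemize}
\item[\rm(i)] $M$ is laminar and $\mu_M(S)\ge\binom{m}{k-1}$;
\item[\rm(ii)] $M$ is cotransversal and $\mu_M(S)=\Omega(m^{\fl{k^2/4}})$;
\item[\rm(iii)] $M$ is a gammoid and $\mu_M(S)\ge m^{2\fl{(k-2)^2/4}}$, provided that $k\ge4$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) This is the rank-$k$ version of the example in \cite[Theorem~4.10]{EIM}.
Replace each element of $U_{k,m}$ by a parallel pair, and let $S$ contain one element of each pair.
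Contracting $k-1$ elements of $S$ turns exactly their partners into loops on $T$.

(ii) Take a set $V$ of $m$ rows, $m-k$ columns adjacent to all of $V$, and $J$ selectors on $V$.
Let $M_{m,J}$ be the cotransversal matroid presented by this graph with all rows as elements.
It has $(2J+1)m$ elements, and $V$ has rank $k$.

Put $d=\fl{k/2}$.
Let $D$ be the number of families $\{I_1,\dots,I_d\}$ of pairwise disjoint $(k-d)$-element subsets of $V$.
Then $D=\Theta(m^{d(k-d)})=\Theta(m^{\fl{k^2/4}})$.
Take $J=d$ and $T=V$, so that $\lambda(S)\le k$.
Let $X\subseteq S$ put the selectors in states $I_1,\dots,I_d$.
For a $(k-d)$-element set $Y\subseteq V$, the set $X\cup Y$ is a basis exactly when every $I_j$ has an element outside $Y$.
This means that $Y\notin\{I_1,\dots,I_d\}$.
So we obtain $D$ distinct nonempty families $\cB_X$.

(iii) Let $a=\fl{(k-2)/2}$ and $b=k-2-a$.
Let $R_0$ consist of rows $o_0,\dots,o_a$ and $v_{i,z}$ for $i\in[a]$ and $z\in[m]$.
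For each $v_{i,z}$, put into $C_0$ a column adjacent to $v_{i,z}$, $o_0$, and $o_i$.
Symmetrically, let $C_1$ consist of columns $o'_0,\dots,o'_b$ and $w_{j,z}$ for $j\in[b]$ and $z\in[m]$.
For each $w_{j,z}$, put into $R_1$ a row adjacent to $w_{j,z}$, $o'_0$, and $o'_j$.

For each $(i,j)\in[a]\times[b]$, add a \emph{unit}.
It consists of a row $\rho_{ij}$ adjacent to a column $\kappa_{ij}$, a selector on $\{\rho_{ij}\}\cup\{v_{i,z}:z\in[m]\}$, and a selector on $\{\kappa_{ij}\}\cup\{w_{j,z}:z\in[m]\}$.
Put switches on all vertices $x_v,y_v$ of the selectors, and let $S$ be the set of these switches.
The units and their switches form $R_S\cup C_S$.
Put switches on all vertices of $R_0\cup C_1$, and let $T$ be the set of these switches.
The vertices added in this last step form $R_T\cup C_T$.
The graph has the block pattern, with type $(a+1,b+1)$.

For functions $\alpha,\beta\colon[a]\times[b]\to[m]$, let $X\subseteq S$ put the selectors of unit $(i,j)$ in states $\{\rho_{ij},v_{i,\alpha(i,j)}\}$ and $\{\kappa_{ij},w_{j,\beta(i,j)}\}$.
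If a perfect matching uses the edge $\rho_{ij}\kappa_{ij}$, the unit takes both $v_{i,\alpha(i,j)}$ and $w_{j,\beta(i,j)}$, and we call it active.
Otherwise it takes neither.

Given $i\in[a]$ and $z_1,\dots,z_b\in[m]$, let $Y\subseteq T$ remove exactly the $a$ rows of $\{o_0,\dots,o_a\}\setminus\{o_i\}$ and the $b$ columns $w_{j,z_j}$.
As $|R_0|-|C_0|=a+1$, a perfect matching has exactly one active unit $(i',j)$.
The rest of $R_0$ can be matched with $C_0$ exactly when $i'=i$.
The column $w_{j,\beta(i,j)}$ is available exactly when $\beta(i,j)\ne z_j$, and in that case the rest of $C_1$ can be matched with $R_1$.
Hence a perfect matching exists if and only if
\[
(z_1,\dots,z_b)\ne(\beta(i,1),\dots,\beta(i,b)).
\]
In particular, the graph presents a gammoid, $X$ is feasible, and $\cB_X$ determines $\beta$.
By symmetry, $\cB_X$ also determines $\alpha$.
Thus $\mu_M(S)\ge m^{2ab}$, and $\lambda_M(S)\le a+b+2=k$ by Lemma~\ref{lem:cokernel}.
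\end{proof}

Dualizing (ii) gives transversal examples.
To deduce Theorem~\ref{thm:lower}, add a direct summand $U_{1,2}$ to each example and place it in $T$.
List $S$ first, followed by an element of this summand.
By Lemma~\ref{lem:width}, the $|S|$th width equals $\mu_M(S)$.
The matching upper bounds are Theorem~\ref{thm:upper} with $q=n$.

\begin{remark}\label{rem:spike}
No polynomial bound holds for all $\mathbb{Q}$-representable matroids.
This follows from the familiar encoding of subset sums by spikes (see~\cite{Hlineny}).
Let $z_0,\dots,z_{2m}$ be a basis of $\mathbb{Q}^{2m+1}$, and work modulo $z_1+\dots+z_{2m}$.
Take the pairs $\{z_j,\,z_j+\omega_jz_0\}$ for $j\in[2m]$, where $\omega_j=2^j=-\omega_{m+j}$ for $j\in[m]$.
A choice of one vector from each pair is a basis exactly when the chosen coefficients of $z_0$ have nonzero sum.
If $S$ consists of the first $m$ pairs, then $\lambda(S)=2$ and $\mu(S)\ge2^m=2^{n/4}$.
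\end{remark}

\subsection{Widths in good orders}\label{sec:good}

For transversal matroids and gammoids, the upper bounds in Theorem~\ref{thm:pw} follow by applying Theorem~\ref{thm:upper} to an order attaining the pathwidth.
For laminar matroids, rearranging such an order removes the dependence on $n$.

\begin{theorem}\label{thm:pwlaminar}
A laminar matroid $M$ with $\pw(M)\le p$ has a total order in which its BDDs/ZDDs have width at most $(2p+4)^{4p+4}$.
\end{theorem}

\begin{proof}
Loops do not affect $\mu$, so assume that $M$ is loopless.
Take an order attaining the pathwidth, and let $\Phi_j$ be the closure of a prefix of rank $j$.
Taking closures does not increase $\lambda_M$, so $\lambda_M(\Phi_j)\le p$.
Choose an auxiliary order $\trianglelefteq$ in which every member of $\cL(M)$ is an interval.
List the sets $\Phi_j\setminus\Phi_{j-1}$ for $j=1,\dots,r(M)$, ordering each by $\trianglelefteq$.

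Every prefix of the new order has the form $S=\Phi_{j-1}\cup(\Phi_j\cap Z)$, where $Z$ is a prefix for $\trianglelefteq$.
Put $k=p+1$.
Then $\lambda_M(S)\le\lambda_M(\Phi_{j-1})+1\le k$.

Fix $F\in\cL(M)$ of rank at most $k$.
A member inside $F$ that is split by $S$ is split by $Z$, $\Phi_{j-1}$, or $\Phi_j$.
Those split by $Z$ form a chain, so there are at most $k$ of them.

Let $\Phi$ be any flat, and let $I$ be a basis of $\Phi\cap F$.
We claim that every member $F'\subseteq F$ split by $\Phi$ meets $I$.
Otherwise, take $e\in F'\cap\Phi$ and the circuit $C\subseteq I\cup\{e\}$.
The member $\cl(C)$ meets $F'$ and contains an element of $I$.
Hence $F'\subseteq\cl(C)\subseteq\Phi$, a contradiction.
Each element of $I$ lies in at most $k$ members inside $F$, so $\Phi$ splits at most $k^2$ of them.

Lemma~\ref{lem:laminar} now applies with $w=2k^2+k+1\le2(k+1)^2$.
It gives $\mu_M(S)\le(2k+2)^{4k}$.
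\end{proof}

For transversal matroids, no choice of order improves the leading term of the exponent.

\begin{theorem}\label{thm:pwlower}
Fix $k\ge2$.
For infinitely many $n$, there is an $n$-element transversal matroid of pathwidth at most $k+2$ whose BDDs/ZDDs have size $\Omega((n/\log n)^{\fl{k^2/4}})$ in every total order.
\end{theorem}

\begin{proof}
Use $V$, $d$, and $D$ from the proof of Theorem~\ref{thm:constructions}(ii), and let $M=M_{m,J}$ with $J=\lceil\log_2D\rceil+k$.
Then $n=\Theta(m\log m)$, so $D=\Theta((n/\log n)^{\fl{k^2/4}})$.
The required matroid will be $M^*$.
By duality and Lemma~\ref{lem:width}, it suffices to show that $\pw(M)\le k+2$ and that every order has a proper prefix $S$ with $\mu_M(S)\ge D$.

If $k$ rows of $V$ are removed, the $m-k$ original columns take all the others.
Hence $M/V$ is a direct sum with one summand for each selector.
A basis of a summand contains one element from each pair $\{x_v,y_v\}$ except one pair, which it avoids.
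So the summand is an $m$-element circuit with each element replaced by a parallel pair.
List the selectors one after another, each pair by pair, and put $V$ last.
Every prefix $Z$ satisfies
\[
\lambda_M(Z)\le\lambda_{M/V}(Z\setminus V)+r_M(V)\le2+k.
\]

Now take any order, and let $S$ be the shortest prefix containing all elements of $d$ selectors.
Suppose that $S$ splits at least $\lceil\log_2D\rceil$ selectors.
The summands of $M/V$ are connected, so each split summand contributes a factor of at least two to $\mu$.
Thus $\mu_M(S)\ge\mu_{M/V}(S\setminus V)\ge D$.

Otherwise, we can fix $k-d$ selectors lying entirely in $T$.
Put the $d$ selectors contained in $S$ in states $I_1,\dots,I_d$, for one of the $D$ families.
For a $(k-d)$-element set $Y\subseteq V$, put the fixed selectors in the singleton states $\{v\}$ with $v\in Y$.
Leave all other selectors in a fixed idle state, and remove no row of $V$.
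The removed rows form a basis exactly when $Y\notin\{I_1,\dots,I_d\}$.
The rows removed from $S$ depend only on the family, and those removed from $T$ depend only on $Y$.
Again $\mu_M(S)\ge D$.
\end{proof}

This completes the proof of Theorem~\ref{thm:pw}.

\end{document}
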